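# A Polynomial Lower Bound for Oja's Rule with Nonnegative Stepsizes on Indefinite Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian gradient descent (RGD) and the deterministic Oja's rule discretize the same flow. On positive semidefinite matrices, both find the leading eigenvector from a random unit vector in $O(\frac1\Delta\ln\frac n\epsilon)$ iterations [Ding *et al.*, 2020]. The guarantee for RGD extends to indefinite matrices. We show that the guarantee for Oja's rule does not. Let the eigenvalues lie in $[-\kappa\lambda_1,\lambda_1]$ for a fixed $\kappa>0$. From a random unit vector, Oja's rule with nonnegative stepsizes needs $\Omega(n^{\kappa/(1+\kappa)}/\ln^2n)$ iterations in the worst case, even if the stepsizes are chosen with full knowledge of the matrix and the starting point. For constant eigengap and precision, an explicit warm-up schedule attains this bound. When $\kappa$ shrinks with $n$, the logarithmic rate is lost at $\kappa=(1+o(1))\frac{\ln\ln n}{\ln n}$. The sign restriction is necessary: for fixed $\kappa$, a predetermined schedule with some negative stepsizes recovers the logarithmic rate.

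## 1 Introduction

Two basic methods for computing the leading eigenvector of a symmetric matrix $A$ use the vector field $\mathbf g(\mathbf x)=A\mathbf x-(\mathbf x^TA\mathbf x)\mathbf x$. The deterministic Oja's rule [Oja, 1982] iterates

$$\mathbf x_{t+1}=\mathbf x_t+\eta_t\mathbf g(\mathbf x_t),$$

and RGD takes the same step and then normalizes. [Ding *et al.*, 2020] viewed them as the forward Euler and the structure-preserving discretizations of Oja's flow $\dot{\mathbf x}=\mathbf g(\mathbf x)$. For positive semidefinite (PSD) matrices and a random start on the unit sphere, they proved the same rate $O(\frac1\Delta\ln\frac n\epsilon)$ for both.

We ask how far the PSD assumption can be relaxed. On the sphere, neither the flow nor RGD changes when a multiple of the identity is added to $A$, so their dependence on $n$ stays logarithmic. Oja's rule leaves the sphere, and negative eigenvalues are known to make the sphere unstable. One might hope that well-chosen stepsizes control this instability at a small cost. We prove that, for nonnegative stepsizes, the cost is polynomial in the dimension.

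Let $\lambda_n\ge-\kappa\lambda_1$, and let $\mathbf x_0$ be a random unit vector. Our contributions are the following.

- For fixed $\kappa>0$, we construct a matrix with four distinct eigenvalues and constant eigengap on which every nonnegative stepsize sequence needs $\Omega(n^{\kappa/(1+\kappa)}/\ln^2n)$ iterations. RGD needs $O(\ln n)$, so the two discretizations are exponentially separated. With $\kappa$ unrestricted, the lower bound reaches $\Omega(n^2)$.
- For constant eigengap and precision, we match the lower bound up to a constant factor for all $\kappa$ between a positive constant and $n$.
- We show that, with nonnegative stepsizes, the rate of [Ding *et al.*, 2020] extends up to $\kappa\approx\frac{\ln\ln n}{\ln n}$ and no further.
- We give a predetermined schedule with stepsizes of both signs that needs $O(\frac{1+\kappa}\Delta\ln\frac n\epsilon)$ iterations for $\kappa\le n$.

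The lower bound concerns the update rule and initialization of [Ding *et al.*, 2020]. It can also be avoided by changing them, for example by shifting $A$ or starting well inside the unit ball.

## 2 Related Works

For positive definite matrices, the global behavior of Oja's flow was determined in [Yan *et al.*, 1994; Chen *et al.*, 1998]. In the PSD case, [Yi *et al.*, 2005] proved convergence of the discrete rule using invariant sets, and [Ding *et al.*, 2020] gave its rate. We borrow from the latter the description of a step by the mean and variance of a distribution on the eigenvalues. RGD on arbitrary symmetric matrices is analyzed in [Xu and Li, 2021] and, including unstable stepsizes, in [Lu *et al.*, 2026].

Divergence of Oja-type rules on negative definite matrices is classical in minor component analysis [Cirrincione *et al.*, 2002], and modified flows avoid the definiteness assumption [Manton *et al.*, 2005]. The closest work is [Tsuzuki and Ohki, 2025]. It shows that the flow for an indefinite matrix can diverge from points outside the sphere, observes numerically that Euler steps drift off the sphere, and analyzes the remedy of shifting $A$. We are not aware of an earlier bound on how many unshifted steps are necessary. General lower bounds for matrix-vector algorithms are only logarithmic in $n$ at constant eigengap [Simchowitz *et al.*, 2018].

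Negative stepsizes do not improve the optimal order of predetermined schedules in smooth convex minimization [Jeong and Hong, 2026], but they help in min-max problems [Shugart and Altschuler, 2025]. Our signed schedule uses the latter's idea of pairing opposite steps to exploit their second-order effect.

## 3 Preliminaries and Main Results

Let $A\in\mathbf R^{n\times n}$ be symmetric, with orthonormal eigenvectors $\mathbf e_i$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. For $\kappa\ge0$ and $\Delta\in(0,1]$, let $\mathcal A_n(\kappa,\Delta)$ be the class of such matrices with

$$\lambda_1>0,\qquad\lambda_2\le(1-\Delta)\lambda_1,\qquad\lambda_n\ge-\kappa\lambda_1.$$

The PSD case is $\kappa=0$. Unless stated otherwise, $\mathbf x_0$ is uniform on $\mathbf S^{n-1}$. Arithmetic is exact. We write $\theta_t\in[0,\pi/2]$ for the angle between $\mathbf x_t$ and the line through $\mathbf e_1$. An iterate has *precision* $\epsilon\in(0,1)$ if it is within distance $\epsilon$ of $\mathbf e_1$ or $-\mathbf e_1$.

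Fix a failure probability $\delta\in(0,1)$. Positive constants $c,C$, and those in asymptotic notation, may depend on $\delta$ and on any other parameter declared fixed. For $\kappa>0$, define

$$L=1+\kappa,\qquad\alpha=\frac\kappa L,\qquad\Gamma=\frac{L^2}{\kappa\ln n},\qquad N(n,\kappa)=n^\alpha\min\{n,\ \ln(1+\Gamma^2)\}.$$

The order of $N(n,\kappa)$ is $n^\alpha/\ln^2n$ for fixed $\kappa$. It is $n$ for $\kappa=\ln n$, it is $n\ln n$ for $\kappa=n$, and it is $n^2$ for $\kappa\ge2^n$.

**Theorem 1 (Lower bound).** *There are constants $c,C_0$ such that, for all large $n$ and all $\kappa\ge C_0/\ln n$, some $A\in\mathcal A_n(\kappa,1)$ has the following property. With probability at least $1-\delta$, simultaneously for all sequences $\eta_t\ge0$, Oja's rule satisfies $\theta_t\ge\pi/3$ for every $t\le cN(n,\kappa)$.*

The stepsizes may be arbitrarily large and may depend on $A$ and $\mathbf x_0$. Since the conclusion concerns the angle, normalizing the output does not help.

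**Theorem 2 (Matching schedule).** *Fix $\kappa_0>0$. For large $n$ and $\kappa_0\le\kappa\le n$, there is a predetermined sequence of positive values $\lambda_1\eta_t$ with the following property. For each $A\in\mathcal A_n(\kappa,\Delta)$, with probability at least $1-\delta$, Oja's rule achieves precision $\epsilon$ in $O\big(N(n,\kappa)+\frac L\Delta\ln\frac n\epsilon\big)$ iterations.*

Next we locate the point at which the PSD rate is lost.

**Theorem 3 (Threshold).** *Fix $\beta\in(0,1)$ and let $n$ be large. Each of the following holds with probability at least $1-\delta$.*

1. *If $\kappa=(1-\beta)\frac{\ln\ln n}{\ln n}$ and $A\in\mathcal A_n(\kappa,\Delta)$, the constant stepsize $\frac\beta{40\lambda_1}$ achieves precision $\epsilon$ in $O(\frac1\Delta\ln\frac n\epsilon)$ iterations.*
2. *If $\kappa=(1+\beta)\frac{\ln\ln n}{\ln n}$ and $A$ is the matrix of Theorem 1, every nonnegative stepsize sequence needs at least $(\ln n)^{1+\beta/2}$ iterations to achieve precision $1/2$.*

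Finally, nonnegativity cannot be dropped from Theorem 1.

**Theorem 4 (Signed stepsizes).** *Let $n\ge3$, $0<\kappa\le n$ and $\Delta\in(0,1]$. There is a predetermined sequence of real values $\lambda_1\eta_t$ with the following property. For each $A\in\mathcal A_n(\kappa,\Delta)$, with probability at least $1-\delta$, Oja's rule achieves precision $\epsilon$ in $O(\frac L\Delta\ln\frac n\epsilon)$ iterations.*

The exponent $\alpha$ can be guessed from the classical solution of the flow,

$$\mathbf x(\tau)=\frac{e^{\tau A}\mathbf x_0}{\sqrt{1-\|\mathbf x_0\|^2+\|e^{\tau A}\mathbf x_0\|^2}}.$$

If $\lambda_1=1$ and the other eigenvalues are near $-\kappa$, then $\|e^{\tau A}\mathbf x_0\|^2\approx e^{2\tau}/n+e^{-2\kappa\tau}$ dips to about $n^{-\alpha}$. An outward error of that size therefore causes blow-up. Euler steps always err outward in this regime, and turning through an angle $\phi$ in $T$ steps creates an error of order at least $\phi^2/T$. The main difficulty is to handle long steps, which do not follow the flow.

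All our proofs separate direction from norm. For $\mathbf x\ne0$, let

$$\mathbf v=\frac{\mathbf x}{\|\mathbf x\|},\quad a=|\langle\mathbf v,\mathbf e_1\rangle|,\quad m=\mathbf v^TA\mathbf v,\quad V=\|(A-mI)\mathbf v\|^2,\quad z=1-\frac1{\|\mathbf x\|}.$$

Thus $m$ and $V$ are the mean and variance of the eigenvalues under the weights $\langle\mathbf v,\mathbf e_i\rangle^2$. A prime denotes the value after one step.

**Lemma 1 (Polar form).** *Let $\eta\ge0$, and suppose that the denominator of $h=\eta/(1-\eta m(\|\mathbf x\|^2-1))$ is positive. Then*

$$\mathbf v'=\frac{\mathbf v+h(A-mI)\mathbf v}{\sqrt{1+h^2V}},\qquad1-z'=\frac{1-\hat z}{\sqrt{1+h^2V}},\qquad\hat z:=z\big(1-hm(1+\|\mathbf x\|)\big),\tag{1}$$

*and consequently*

$$\hat z\le z'\le\max\{\hat z,0\}+h^2V.\tag{2}$$

*If $z\ge0$ and $m\le0$, the denominator is positive for every $\eta\ge0$, and*

$$\|\mathbf x'\|\ge\|\mathbf x\|\sqrt{1+h^2V},\qquad z'\ge z(1+2h|m|)+\tfrac16h^2V\cdot\mathbf 1\{z'\le\tfrac12\}.\tag{3}$$

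*Proof of Lemma 1.* The update can be written as

$$\mathbf x'=\frac{\|\mathbf x\|}{1+hm(\|\mathbf x\|^2-1)}\big(\mathbf v+h(A-mI)\mathbf v\big).$$

The scalar in front equals $1/(1-\hat z)$, and $(A-mI)\mathbf v\perp\mathbf v$. This gives (1) and (2). If $z\ge0$ and $m\le0$, then $\hat z\ge z(1+2h|m|)$. Moreover $z'-\hat z=(1-z')(\sqrt{1+h^2V}-1)$. When $z'\le1/2$, the square root is at most $2$, so this difference is at least $h^2V/6$. □

Section 4 proves Theorem 1, Section 5 proves Theorems 2 and 3, and Section 6 proves Theorem 4.

## 4 Lower Bound for Nonnegative Stepsizes

The analysis has three parts. We first find a region that no nonnegative step can leave. We then show that a run avoiding it must create very little outward error early on. Finally, we show that this requires many steps.

If $\Gamma\le1$, set $w=\Gamma$ and $K=1$. Otherwise set $w=1$ and $K=\min\{1+\lfloor\log_2\Gamma\rfloor,\lfloor n/4\rfloor\}$. Let

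$$\lambda=\frac{1+\Gamma}\kappa,\qquad E=1+\lambda,\qquad S=\frac{\ln n}{2E}.$$

The hard matrix has the following spectrum.

| Name | Eigenvalue | Multiplicity | Norm of the projection of $\mathbf v_t$ |
|---|---|---|---|
| top | $\lambda$ | $1$ | $a_t$ |
| guard | $-3/4$ | $\lceil ne^{-S/2}\rceil$ | $b_t$ |
| bulk | $-1$ | all remaining | $u_t$ |
| seed $j$, $0\le j<K$ | $-1-w2^j$ | $M=\lfloor n/(4K)\rfloor$ | $f_{j,t}$ |

The seeds force the direction to turn, the bulk amplifies the resulting error, and the guard penalizes long steps.

Since $w2^{K-1}\le\Gamma$, the matrix belongs to $\mathcal A_n(\kappa,1)$. Also $1/E=\kappa/(L+\Gamma)\ge\alpha-1/\ln n$, so

$$e^{2S}\ge n^\alpha/e,\qquad w^2Ke^{2S}\ge cN(n,\kappa).\tag{4}$$

By taking $C_0$ and $n$ large, we may assume that $S$ exceeds any given constant. With probability at least $1-\delta$,

$$a_0\le\sqrt{2/\delta}\,e^{-ES},\qquad\tfrac12e^{-S/4}\le b_0\le2e^{-S/4},\qquad u_0\ge\tfrac12,\qquad\sum_jf_{j,0}\ge\frac{\sqrt K}{10}.\tag{5}$$

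Indeed, the first bound fails with probability at most $\delta/2$ by Markov's inequality. For the others, write $\mathbf x_0$ as a normalized Gaussian vector and apply Chebyshev's inequality. The guard has at least $n^{3/4}$ coordinates and the bulk at least $n/2$. The last sum is at least $M^{-1/2}$ times the $\ell_1$ norm of the $KM\ge n/8$ seed coordinates.

From now on we assume (5), and the argument is deterministic. Write $\mu=-m$, $r=a^{1/E}$ and $d=b^2/4+Ea^2$. Since $E\le4^{E-1}$,

$$\mu\ge1-d,\qquad\text{and}\qquad d\le b^2/4+r^2\le\tfrac12\ \text{ whenever }r\le\tfrac12.\tag{6}$$

**Lemma 2 (Trap).** *The region $r\le z/2$ is invariant under every step with $\eta\ge0$. In this region $a\le1/2$.*

*Proof of Lemma 2.* In the region we have $0\le z<1$. Hence $a\le r\le1/2$, and $\mu\ge1/2$ by (6). By (1) and Bernoulli's inequality,

$$a'\le a(1+h(\lambda+\mu))\le a(1+2h\mu E)\le a(1+2h\mu)^E.$$

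So $r$ grows by a factor of at most $1+2h\mu$. By (3), $z$ grows by at least this factor. □

Let $\tau_t=\sum_{s<t}h_s$.

**Lemma 3 (Error amplification).** *Suppose that all $\eta_t\ge0$ and that $a_T>1/2$. Then there is $t_0\le T$ such that $\mu_s\ge1/2$ for $s<t_0$, and*

$$\tau_{t_0}\ge1,\qquad\|\mathbf x_{t_0}\|\le2,\qquad\sum_{s<t_0}h_sd_s\le\frac14,\qquad\sum_{s<t_0}h_s^2V_s\le Ce^{-2S}.$$

*Proof of Lemma 3.* Let $X_t=e^{\tau_t-S}$, and let $\xi\in(0,1)$ be a sufficiently small constant. Within this proof, $c$ and $C$ do not depend on $\xi$. Call a time $t$ *regular* if $\mu_s\ge1/2$ for all $s<t$ and

$$\sum_{s<t}h_s^2\le1,\qquad z_t\le\tfrac12,\qquad X_t\le\xi.\tag{7}$$

Time $0$ is regular because $S$ is large. By (3), every time before a regular time is regular.

*Estimates at a regular time $t$.* Consider the component with eigenvalue $-1+\gamma$, where $\gamma>0$. At a step $s<t$, its ratio to the bulk component is multiplied by

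$$1+\frac{\gamma h_s}{1+h_s(\mu_s-1)}\le e^{\gamma(h_s+h_s^2)}.$$

Taking $\gamma=E$ and $\gamma=1/4$, and using (5) and $u_t\le1$, we obtain

$$r_t\le CX_t,\qquad b_t\le CX_t^{1/4}.\tag{8}$$

For small $\xi$, it follows from (6) that $a_t\le r_t\le1/2$, that $d_t\le CX_t^{1/2}\le1/8$, and that $\mu_t\ge7/8$. It also follows that

$$\sum_{s<t}h_sd_s\le C\int_0^{\tau_t}e^{(\tau-S)/2}\,d\tau\le\frac14.\tag{9}$$

Before normalization, step $s$ multiplies the guard component by at least $1+h_s(1/4-d_s)$. By (3), the product of the normalizers is at most $\|\mathbf x_t\|\le2$. Using (7), (9) and $1+x\ge e^{x-x^2/2}$ for $x\ge0$, we get

$$b_t\ge cX_t^{1/4},\qquad V_t\ge b_t^2(\mu_t-\tfrac34)^2\ge cX_t^{1/2}.\tag{10}$$

The same inequalities give

$$\prod_{s<i<t}(1+2h_i\mu_i)\ge c\,(X_t/X_s)^2\qquad(s\le t).\tag{11}$$

*The last regular time.* Since $a_T>1/2$, there is a last regular time $\sigma<T$. As $\mu_\sigma\ge7/8$, one of the conditions (7) fails at $\sigma+1$. Suppose that one of the first two fails. We claim that

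$$z_{\sigma+1}\ge cX_\sigma^{1/2}.\tag{12}$$

This is clear if $z_{\sigma+1}>1/2$. Otherwise $\sum_{s\le\sigma}h_s^2>1$, and unrolling (3) with (10) and (11) yields

$$z_{\sigma+1}\ge c\sum_{s\le\sigma}h_s^2X_s^{1/2}(X_\sigma/X_s)^2\ge cX_\sigma^{1/2}.$$

On the other hand, however long step $\sigma$ is,

$$a_{\sigma+1}\le\frac{a_{\sigma+1}}{b_{\sigma+1}}=\frac{a_\sigma}{b_\sigma}\cdot\frac{1+h_\sigma(\mu_\sigma+\lambda)}{1+h_\sigma(\mu_\sigma-3/4)}\le(1+8E)\frac{a_\sigma}{b_\sigma}\le9^E\frac{a_\sigma}{b_\sigma}.$$

Thus $r_{\sigma+1}\le9r_\sigma/b_\sigma\le CX_\sigma^{3/4}$. For small $\xi$, (12) gives $r_{\sigma+1}\le z_{\sigma+1}/2$. By Lemma 2, this contradicts $a_T>1/2$.

*Conclusion.* Only the third condition in (7) fails at $\sigma+1$. Therefore $h_\sigma\le1$ and $X_\sigma\ge\xi/e$. Since $S$ is large, $\tau_\sigma\ge1$. Let $t_0\le\sigma$ be the first time with $\tau_{t_0}\ge1$. For $s<t_0$ we have $X_s\le e^{1-S}$, so (3) and (11) give

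$$\frac12\ge z_\sigma\ge c\,\xi^2e^{2S}\sum_{s<t_0}h_s^2V_s.$$

The other claims follow from (9) and the regularity of $t_0$. □

*Proof of Theorem 1.* Suppose that $a_T>1/2$, and take $t_0$ from Lemma 3. Before normalization, step $s$ multiplies the bulk component by at least $1-h_sd_s$, and seed $j$ by at least $1-h_s(d_s+w2^j)$. Up to time $t_0$, the product of the normalizers is at most $2$.

Hence $u_s\ge1/8$ for $s<t_0$. If also $\tau_s\le2^{-j-2}$, then $f_{j,s}\ge f_{j,0}/4$. A distribution with weights $p_i$ at the points $\lambda_i$ has variance $\sum_{i<k}p_ip_k(\lambda_i-\lambda_k)^2$. So for such $s$,

$$\sqrt{V_s}\ge u_sf_{j,s}\,w2^j\ge w2^jf_{j,0}/32.$$

Define $W(\tau)=\sqrt{V_s}$ for $\tau\in[\tau_s,\tau_{s+1})$. Integrating over the disjoint intervals $(2^{-j-3},2^{-j-2}]$ gives

$$\sum_{s<t_0}h_s\sqrt{V_s}\ge\int_0^1W(\tau)\,d\tau\ge\frac w{256}\sum_jf_{j,0}\ge cw\sqrt K.$$

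By the Cauchy–Schwarz inequality, Lemma 3 and (4),

$$T\ge t_0\ge\frac{\big(\sum_{s<t_0}h_s\sqrt{V_s}\big)^2}{\sum_{s<t_0}h_s^2V_s}\ge cw^2Ke^{2S}\ge cN(n,\kappa).\qquad\square$$

**Remark 1 (One ordinary step is fatal).** Fix $\kappa>0$. For large $n$ we have $K=1$, so $A$ has four distinct eigenvalues. Since $h_0=\eta_0$ and $V_0\ge cw^2$, Lemma 3 shows that every successful run has $\lambda_1\eta_0=O(n^{-\alpha/2}\ln n)$. In particular, suppose that the first stepsize is $\frac1{4\lambda_1}$, as in [Ding *et al.*, 2020]. Then, on the event (5), $\theta_t\ge\pi/3$ forever, whatever nonnegative stepsizes follow.

## 5 Upper Bounds for Nonnegative Stepsizes

From here on we scale so that $\lambda_1=1$, and we write $q_i=\langle\mathbf x_0,\mathbf e_i\rangle$. For $n\ge3$, the density of $|q_i|$ is at most $\sqrt n$. In the proofs of Theorems 2 and 3 we may therefore assume $a_0\ge\delta/\sqrt n$.

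We first show that it is enough to control the norm while the Rayleigh quotient is negative.

**Lemma 4 (Reduction to the negative phase).** *Let $A\in\mathcal A_n(\kappa,\Delta)$, $0<\|\mathbf x_0\|\le1$, $a_0>0$ and $0<\eta_t\le\frac1{20L}$.*

*(a) A step from a point with $\|\mathbf x\|\le2$ satisfies*

$$\eta/2\le h\le2\eta,\qquad m'\ge m+hV,\qquad\tan\theta'\le(1-\eta\Delta/4)\tan\theta.$$

*(b) Suppose that $\|\mathbf x_T\|\le4/3$ whenever $m_t<0$ for all $t<T$. Suppose also that $\eta_t=\eta$ for $t\ge t_1$. Then precision $\epsilon$ is achieved within*

$$t_1+O\Big(\frac1{\eta\Delta}\ln\frac{2L}{a_0\epsilon}+\frac1\eta\ln\frac1{\|\mathbf x_0\|}\Big)$$

*iterations.*

*Proof of Lemma 4.* (a) The bound on $h$ follows from $|\eta m(\|\mathbf x\|^2-1)|\le3/20$. In particular $hL\le1/10$. The third central moment of the eigenvalue distribution is at least $-LV$, so (1) gives

$$m'-m\ge\frac{2hV-h^2LV}{1+h^2L^2}\ge hV.$$

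All multipliers $1+h(\lambda_i-m)$ lie in $[0.9,1.1]$, and the first exceeds the others by at least $h\Delta$. This gives the angle bound.

(b) Once $m\ge0$, a step with $\|\mathbf x\|\le2$ keeps $m\ge0$, and $\hat z$ equals $z$ times a number in $[0,1-hm]$. By (2) and (a), induction from the first time with $m\ge0$ gives

$$z_t\le\tfrac14+\tfrac1{10}\sum hV\le\tfrac14+\tfrac1{10}.$$

Thus $\|\mathbf x_t\|\le2$ for all $t$.

While $\|\mathbf x_t\|\le1$, the quantity $|\langle\mathbf x_t,\mathbf e_1\rangle|$ does not decrease. Once $\|\mathbf x_t\|\ge1$, this persists by (2). Hence $|z_t|\le1/(a_0\|\mathbf x_0\|)$ for all $t$.

After $\lceil\frac4{\eta\Delta}\ln\frac{4L}{a_0\epsilon}\rceil$ steps of size $\eta$, we have $\tan\theta\le\epsilon/(4L)$ permanently. Then $m\ge1/2$ and $V\le L^2\sin^2\theta\le\epsilon/16$, so

$$|z'|\le(1-h/2)|z|+h\epsilon/160.$$

Another $O(\frac1\eta\ln\frac2{a_0\|\mathbf x_0\|\epsilon})$ steps give $|z|\le\epsilon/8$. The distance to $\{\pm\mathbf e_1\}$ is then at most $2|z|+\theta\le\epsilon$. □

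*Proof of Theorem 2.* Write $\Lambda=\ln n$ and $\varphi(s)=s+\Lambda^2s^3$. For a small constant $\bar c\le1/20$, use the schedule

$$s_0=\frac1L,\qquad\eta_t=\bar c\,\min\Big\{n^{-\alpha}\varphi(s_t),\ \frac1L\Big\},\qquad s_{t+1}=s_t+\eta_t.$$

Since $\eta_t\le s_t$, we have $\varphi\le8\varphi(s_t)$ on $[s_t,s_{t+1}]$. The number of steps before the stepsize becomes $\bar c/L$ is therefore at most

$$\frac{8n^\alpha}{\bar c}\int_{1/L}^\infty\frac{ds}{\varphi(s)}=\frac{4n^\alpha}{\bar c}\ln\Big(1+\frac{L^2}{\Lambda^2}\Big)=O(N(n,\kappa)).$$

It remains to verify the norm hypothesis of Lemma 4(b). By induction, assume that $m_t<0$ and $\|\mathbf x_t\|\le4/3$ for $t<T$. By (3), these norms are at least $1$. Below, $C$ does not depend on $\bar c$.

*A linear iteration.* Let $k_t=\eta_t/(1-\eta_t\mathbf x_t^TA\mathbf x_t)\in[\eta_t/2,\eta_t]$. In this proof, put $\tau_t=\sum_{j<t}k_j$, so that $s_t\le1/L+2\tau_t$. Define

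$$\mathbf y_0=\mathbf x_0,\qquad\mathbf y_{t+1}=(I+k_tA)\mathbf y_t,\qquad D_t=\|\mathbf y_t\|^2(1-\|\mathbf x_t\|^{-2}).$$

The vector $\mathbf y_t$ is a positive multiple of $\mathbf x_t$, and one step multiplies $\|\mathbf y_t\|/\|\mathbf x_t\|$ by $1+k_tm_t\|\mathbf x_t\|^2$. Expanding gives, for any real $\chi$,

$$D_{t+1}-D_t=k_t^2\|\mathbf y_t\|^2\big(V_t-m_t^2(\|\mathbf x_t\|^2-1)\big)\le k_t^2\|(A-\chi I)\mathbf y_t\|^2.$$

Take $\chi=-\kappa$ if $L\le\Lambda$, and $\chi=0$ otherwise. Since $D_0=0$, in eigenvector coordinates we have

$$D_T\le\sum_iB_i,\qquad B_i=(\lambda_i-\chi)^2\sum_{t<T}k_t^2y_{i,t}^2.$$

It suffices to show that $D_T\le\|\mathbf y_T\|^2/4$.

*The negative phase is short.* We have $y_{i,t}^2\le q_i^2e^{2\lambda_i\tau_t}$ and $y_{1,t}^2\ge a_0^2e^{\tau_t}$. If $m_t<0$ and $\tau_t\ge1$, then

$$y_{1,t}^2\le\sum_{\lambda_i<0}|\lambda_i|q_i^2e^{2\lambda_i\tau_t}\le1.$$

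Thus $\tau_T\le2\Lambda$ for large $n$, and $k_t\le Cn^{-\alpha}\Lambda^5$ for $t<T$. Consequently

$$\Lambda^2\sum_{t<T}k_t^2\le Cn^{-\alpha}\Lambda^8=o(1).\tag{13}$$

In particular, $y_{i,T}^2\ge\frac12q_i^2e^{2\lambda_i\tau_T}$ whenever $|\lambda_i|\le\Lambda$.

*A lower bound on $\|\mathbf y_T\|$.* For $\nu\ge0$, let $\psi(\nu)=n^{-\nu/(1+\nu)}$. The weighted AM–GM inequality gives $\psi(\nu)\le e^{2\tau_T}/n+e^{-2\nu\tau_T}$. We use this for $\nu\le\Lambda$, and $\psi(\nu)\le e/n$ for $\nu>\Lambda$. It follows that

$$\sum_{\lambda_i\le0}q_i^2\psi(-\lambda_i)\le C\|\mathbf y_T\|^2.\tag{14}$$

*Bounds on $B_i$.* If $\lambda_i\ge-\kappa_0/2$, then $|\lambda_i-\chi|\le\Lambda$. For $\lambda_i>0$, (13) gives $B_i\le o(1)y_{i,T}^2$. For $-\kappa_0/2\le\lambda_i\le0$, it gives $B_i\le Cq_i^2n^{-\alpha}\Lambda^8\le o(1)q_i^2\psi(-\lambda_i)$. Both bounds are uniform in $i$.

Now let $\nu=-\lambda_i>\kappa_0/2$. Since $1/L\le1/\nu$ and $\nu k_t\le1$,

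$$\sum_{t<T}k_t^2e^{-2\nu\tau_t}\le C\bar c\,n^{-\alpha}\int_0^\infty\varphi\Big(\frac1\nu+2\tau\Big)e^{-2\nu\tau}d\tau\le C\bar c\,n^{-\alpha}\Big(\frac1{\nu^2}+\frac{\Lambda^2}{\nu^4}\Big).$$

Set $\ell=\Lambda(\frac1{1+\nu}-\frac1L)\ge0$, so that $\psi(\nu)=n^{-\alpha}e^\ell$. Let $P=(\lambda_i-\chi)^2(\nu^{-2}+\Lambda^2\nu^{-4})$. If $L>\Lambda$, then $P=1+\Lambda^2/\nu^2\le C(1+\ell)^2$. If $L\le\Lambda$, then

$$P\le C\Big(\frac{\Lambda(\kappa-\nu)}{(1+\nu)^2}\Big)^2=C\ell^2\Big(1+\frac{\ell L}\Lambda\Big)^2\le C\ell^2(1+\ell)^2.$$

In both cases $P\le Ce^\ell$, and hence $B_i\le C\bar c\,q_i^2\psi(\nu)$.

Summing and using (14) gives $D_T\le(C\bar c+o(1))\|\mathbf y_T\|^2$. For small $\bar c$ and large $n$, this completes the induction. Lemma 4(b) now proves the theorem. □

**Remark 2 (Tightness).** For $\kappa_0\le\kappa\le n$ we have $L\ln n=O(N(n,\kappa))$. So for fixed $\Delta$ and $1/n\le\epsilon\le1/2$, the optimal worst-case complexity with nonnegative stepsizes is $\Theta(N(n,\kappa))$. In this regime, full knowledge of $A$ and $\mathbf x_0$ improves on a predetermined schedule by at most a constant factor in the worst case.

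*Proof of Theorem 3.* In part 2 we have $N(n,\kappa)=(\ln n)^{1+\beta-o(1)}$, so Theorem 1 applies.

For part 1, assume by induction that $m_t<0$ and $\|\mathbf x_t\|\le1+\beta/4$ for $t<T$. By Lemma 4(a), $h_t\le\beta/20$. Since $m_t<0$ and $\kappa=o(1)$,

$$V_t\le\sum_i|\lambda_i|\langle\mathbf v_t,\mathbf e_i\rangle^2\le2\kappa\le1.$$

Lemma 4(a) then gives $\sum_{t<T}h_tV_t\le m_{T-1}-m_0+2\kappa h_{T-1}\le2\kappa$. Also

$$a_{t+1}\ge a_t\frac{1+h_t}{\sqrt{1+h_t^2}}\ge a_te^{h_t-h_t^2},$$

so $\sum_{t<T}h_t\le(1-\beta/20)^{-1}\ln(\sqrt n/\delta)$. Unrolling (2), we find

$$z_T\le\kappa\exp\Big(\big(2+\tfrac\beta4\big)\kappa\sum_{t<T}h_t\Big)\le C\kappa\,n^{(1+\beta)\kappa}=C\kappa(\ln n)^{1-\beta^2}=o(1).$$

Thus $\|\mathbf x_T\|\le1+\beta/4$, and Lemma 4(b) applies. □

## 6 Signed Stepsizes

The schedule for Theorem 4 first sends the iterate far outside the sphere. There, very small steps change its norm while barely changing its direction. Pairs of opposite steps drive $\rho=\mathbf x^TA\mathbf x$ to one of two known values. Two further steps then bring the iterate inside the unit ball, where a constant stepsize is safe.

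*Proof of Theorem 4.* Let $R=C_1n/(\delta^2\Delta)$, where $C_1$ is a large absolute constant. Then $\|A\|\le L\le R$. The constants in Stages 1–3 below are absolute.

*Initialization.* Write $\mathbf g=\mathbf g(\mathbf x_0)$. We claim that, with probability at least $1-\delta$,

$$|q_1|,|q_n|\ge\frac\delta{4\sqrt n},\qquad|\mathbf g^TA\mathbf g|\ge R^{-3}.\tag{15}$$

The first two bounds fail with total probability at most $\delta/2$. For the third, let $M_k=\mathbf x_0^TA^k\mathbf x_0$, so that $\mathbf g^TA\mathbf g=M_3-2M_1M_2+M_1^3$. Condition on the direction of the projection of $\mathbf x_0$ onto $\mathbf e_1^\perp$, which is independent of $q_1$. Each $M_k$ is then affine in $q_1^2$, and $M_1$ has slope at least $\Delta$.

So $\mathbf g^TA\mathbf g$ is a cubic in $q_1^2$ with leading coefficient at least $\Delta^3$. If its absolute value is below $R^{-3}$, then $q_1^2$ is within $1/(R\Delta)$ of the real part of a root. This confines $|q_1|$ to three intervals of length at most $\sqrt{2/(R\Delta)}$. That event has probability at most $3\sqrt{2n/(R\Delta)}\le\delta/2$, which proves (15).

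*Stage 1: one long step.* Let $J=\lceil C_2\ln R\rceil$ for a large absolute constant $C_2$. Set

$$\zeta=R^{-100},\qquad\zeta_j=1.01^{j-J}\zeta,\qquad H=(R^4\zeta_0)^{-1/2}\ge R^{48}.$$

Take $\eta_0=H$. Then $\rho_1=m_0+2HV_0+H^2\mathbf g^TA\mathbf g$ and $\|\mathbf x_1\|^2=1+H^2V_0$. By (15),

$$R^{-8}\le\zeta_0|\rho_1|\le\tfrac1{10},\qquad|m_1|\ge R^{-5}/4.$$

Moreover $V_0\le(1-\lambda_n)(1-m_0)\le(1-m_0)^2/q_n^2$. Hence (1) gives $a_1\ge|q_1q_n|\ge\delta^2/(16n)\ge1/R$.

For the next two stages, write a step with $\eta\rho\ne1$ as

$$\mathbf x'=(1-\eta\rho)\Big(I+\frac\eta{1-\eta\rho}A\Big)\mathbf x,\qquad\varepsilon=\frac{|\eta|R}{|1-\eta\rho|}.$$

If $\varepsilon\le1/2$, the direction moves by $O(\varepsilon)$ up to sign, $m$ moves by $O(\varepsilon R)$, and

$$\|\mathbf x'\|=|1-\eta\rho|\,\|\mathbf x\|(1+O(\varepsilon)),\qquad\rho'=(1-\eta\rho)^2\rho\,\big(1+O(\varepsilon R/|m|)\big).\tag{16}$$

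*Stage 2: opposite pairs.* For $j=0,\dots,J-1$, take the steps $\zeta_j$ and $-\zeta_j$. Let $r_j$ be $\zeta_j$ times the value of $\rho$ after $j$ pairs. As long as $|r_j|\le1/10$, each step has $\varepsilon=O(R^{-99})$, so $|m|$ stays above $R^{-6}$. Applying (16) twice gives

$$r_{j+1}=F(r_j)\big(1+O(R^{-92})\big),\qquad F(r)=1.01\,r\,Q(r)^2,\qquad Q(r)=1-3r^2+3r^3-r^4.$$

On either half of $0<|r|\le1/10$, use the coordinate $\ell=\ln|r|$, in which $F$ becomes a map $G$. Its derivative is

$$G'(\ell)=1-\frac{2r^2(6-9r+4r^2)}{Q(r)}\in[1-15r^2,\ 1-10r^2].$$

Thus $G$ is increasing. The difference $G(\ell)-\ell$ decreases strictly from $\ln1.01$ to a value below $\ln0.96$ at $|r|=1/10$. So $F$ has one fixed point on each half, say $r_-<0<r_+$. Each application of $G$ reduces the distance $x$ to $\ln|r_\pm|$ by at least $c\min\{1,x\}$.

The perturbed iteration therefore keeps its sign and stays in $|r|\le1/10$. Its initial distance in the coordinate $\ell$ is $O(\ln R)$. For large $C_2$, at the end of this stage

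$$\zeta\rho=r_\pm\big(1+O(R^{-92})\big),\qquad cR^{99}\le\|\mathbf x\|^2=\rho/m\le R^{106}.$$

*Stage 3: entering the ball.* Let $\omega=R^{-75}$ and $B=1-(1-\omega)r_-/r_+>1$. Take the two steps

$$\eta_+=\frac{(1-\omega)\zeta}{r_+},\qquad\eta_-=\frac{(1-\omega)\zeta}{B^2r_-}.$$

If $\rho>0$, the first has $1-\eta_+\rho=\omega(1+O(R^{-17}))$ and $\varepsilon=O(R^{-24})$. The second then changes the vector by a relative amount $O(R^{-99})$.

If $\rho<0$, the first multiplies the norm by $\Theta(1)$ and leaves $\zeta\rho=B^2r_-(1+O(R^{-92}))$. The second then has $1-\eta_-\rho=\omega(1+O(R^{-17}))$ and $\varepsilon=O(R^{-24})$.

In both cases this stage multiplies the norm by $\Theta(\omega)$, and the direction has moved by $O(R^{-24})$ since Stage 1. Therefore

$$R^{-26}\le\|\mathbf x\|\le\tfrac12,\qquad a\ge\frac{\delta^2}{32n}.$$

*Stage 4: a constant stepsize.* Use $\eta=\frac1{20L}$ from now on. While $m<0$ and $\|\mathbf x\|\le1$, (1) gives $\hat z\le z$, and so $\|\mathbf x'\|^2\le\|\mathbf x\|^2(1+h^2V)$. By Lemma 4(a), the sum of $h^2V$ over these steps is at most $1/10$. The norm therefore stays below $1$ up to and including the first time with $m\ge0$.

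Lemma 4(b) now applies. The total number of iterations is $O(\frac L\Delta\ln\frac n\epsilon+L\ln R)$, and $\ln R=O(\ln n+1/\Delta)$. □

Stage 4 alone shows that a random start of norm $1/2$ also avoids the lower bound. Table 1 collects the rates from a start on the sphere.

| Method | PSD | Fixed $\kappa>0$ |
|---|---|---|
| RGD | $O(\ln n)$ [Ding *et al.*, 2020] | $O(\ln n)$ [Xu and Li, 2021] |
| Oja's rule, best nonnegative stepsizes | $O(\ln n)$ [Ding *et al.*, 2020] | $\Theta(n^{\kappa/(1+\kappa)}/\ln^2n)$ (Thms 1, 2) |
| Oja's rule, predetermined real stepsizes | $O(\ln n)$ [Ding *et al.*, 2020] | $O(\ln n)$ (Thm 4) |

Table 1: Worst-case iterations from a random unit vector, for fixed $\Delta$, $\delta$ and $\epsilon\le1/2$.

## 7 Conclusions

From a random unit vector and with nonnegative stepsizes, Oja's rule keeps the logarithmic rate of RGD only while the negative eigenvalues are at most about $\frac{\ln\ln n}{\ln n}\lambda_1$ in magnitude. When $\kappa$ is between a positive constant and $n$, and the eigengap and precision are constant, its optimal worst-case complexity is $\Theta(N(n,\kappa))$. For fixed $\kappa$, stepsizes of both signs remove this polynomial cost. We have not matched the lower bound for $\kappa>n$, and the corresponding question for several eigenvectors is left open.
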